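\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[linesnumbered,boxruled,vlined]{algorithm2e}

\newcommand{\suc}{\mathrm{succ}}
\newcommand{\pre}{\mathrm{pred}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{The Optimal Longest Queue Length with Asynchronous Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents circulate on horizontal and vertical rings, and the switch at each crossing must hand out two green slots whenever its clock ticks. The goal is to make the longest queue as short as possible and keep it so. Earlier work treated synchronous tori whose queues never run low, and left asynchronous switches open. We remove both assumptions and allow any network of horizontal and vertical rings of length at least $m\ge3$. With synchronous clocks, the optimum is exactly the largest average queue length of a ring, rounded up. With a small drift $\eps>0$, it is the value of a linear program in which every conflict cycle must have room for one empty link. This holds up to a factor $1\pm O(1/m+1/\log(1/\eps))$ and an additive constant, and the logarithmic term cannot be improved. With unrestricted clocks, the optimum is the largest number of agents per node in a set of rings, up to a factor $1\pm O(1/m)$ and an additive constant. On a large alternating torus with $k\gg1$ agents per link of every ring, the three values are $k$, about $4k/3$, and $2k$ or $2k+1$. Thus an arbitrarily small drift costs a third. Our algorithms are centralized, but after preprocessing the guarantee under drift can be maintained locally at an additive cost $O(\log n)$, where $n$ is the number of nodes.
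\end{abstract}

\section{Introduction}

Agents that patrol fixed closed routes need a switch wherever two routes cross, and one would like the switches to keep the agents evenly spread. Aliasgari, Englert and Morales-Ponce~\cite{AEM} formalized this task on a torus whose rings alternate in direction and carry $k$ agents per link on average. In each round a switch divides two green slots between its two incoming links. It cannot show red to both, so holding back one ring pushes the other forward. They asked whether the switches can always bring every queue to length $k$. For synchronous and \emph{saturated} networks, where every queue always has at least two agents, they showed that the number of agents on each \emph{conflict cycle} is invariant. The densest conflict cycle is then a lower bound on the longest queue. They posed asynchronous switches as an open problem.

In this paper, we determine the optimum without assuming saturation or synchrony. We allow any network in which every node lies on one horizontal and one vertical ring, and we write $m\ge 3$ for the length of the shortest ring. The answer takes three different forms.

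With synchronous clocks, conflict cycles are not an obstacle. A switch can empty one of its queues and spend green slots on it, which changes the invariants. We show that the optimum is exactly the largest average queue length of a ring, rounded up. In particular, the question of~\cite{AEM} has a positive answer.

Our main result concerns clocks whose periods vary between $1$ and $1+\eps$. Here the conflict cycles return in a new role. Let $\psi$ be the smallest capacity at which the agents can be fractionally placed on their rings so that \emph{every conflict cycle could hold its agents with one link left empty}. For all sufficiently small $\eps>0$, we prove that the optimum $\phi_\eps$ satisfies
\[
\frac{m-1}{m+1}\,(\psi-6)\ \le\ \phi_\eps\ \le\ \Big(1+O\Big(\frac1{\log(1/\eps)}\Big)\Big)\psi+O(1).
\]
The constants do not depend on the network, and $\psi$ can be computed in polynomial time. The lower bound does not weaken as $\eps$ tends to zero, and it holds even if the clock speeds are constant and known. On the torus of~\cite{AEM} we have $\psi=4k/3$. Hence, for large $m$ and $k$, the optimum is discontinuous at $\eps=0$.

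With unrestricted clocks, each node can store essentially one queue instead of two. The optimum is the largest number of agents per node in a set of rings, up to a factor $1\pm O(1/m)$ and an additive constant. On the torus of~\cite{AEM} it is $2k$ or $2k+1$.

We also study how the cost depends on a small drift, when every ring carries $k\ge16/\sqrt\eps$ agents per link. In every network with $m\ge100$, the optimal \emph{time average} of the longest queue is $k(1+\Theta(\sqrt\eps))$. On sufficiently large tori whose horizontal rings all point the same way, $\phi_\eps$ has this value too. On certain expanders, however, $\psi/k$ tends to $1$ while $\phi_\eps=k(1+\Theta(1/\log(1/\eps)))$. So the logarithm in the main result is necessary.

The lower bound of the main result uses speeds that increase slightly along every ring. These speeds drain a conflict cycle until one of its links runs empty. The upper bound uses a periodic timetable in which every switch in turn receives a nearly empty link, on which it spends the slots gained from a fast clock. Once the timetable has been computed, the switches can follow it by reading only their neighbors, at an additive cost $O(\log n)$.

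\subsubsection*{Organization of the paper}

Section~\ref{sec:model} defines the model and the problem, and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:flows} introduces the conflict graph and the three quantities that give the optimum. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the centralized algorithms, and Section~\ref{sec:local} their local execution. Section~\ref{sec:conclusion} lists open problems.

\section{Model}\label{sec:model}

A \emph{network} is a directed multigraph $G=(V,E)$ on $n$ nodes whose links are partitioned into directed cycles, called \emph{rings}. Each ring is horizontal or vertical, and every node lies on exactly one ring of each kind. Thus $|E|=2n$. We denote by $|R|$ the length of a ring $R$ and by $m\ge3$ the smallest such length. The links before and after $e$ on its ring are $\pre(e)$ and $\suc(e)$. The horizontal and vertical links entering $v$ are $a_v$ and $b_v$.

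Every $m\times m$ torus with directed rings is a network. In the \emph{alternating torus}, $m\ge4$ is even and neighboring parallel rings have opposite directions. In a \emph{one-way torus}, all horizontal rings have the same direction.

Ring $R$ carries $N_R$ agents, initially placed arbitrarily on its links, and there is at least one agent in the network. The network has \emph{load} $k$, for an integer $k$, if $N_R=k|R|$ for every ring. Let $w_e(t)$ be the number of agents on $e$ after all moves up to time $t$. We call $w$ the \emph{deployment} and write $w(Q)=\sum_{e\in Q}w_e$.

The switch at $v$ acts at its \emph{ticks}. At a tick it chooses nonnegative integers with $g_{a_v}+g_{b_v}=2$. Then $\min(g_e,w_e)$ agents move from each incoming link $e$ to $\suc(e)$, where $w_e$ is the value just before the tick. A switch cannot skip or delay a tick. It \emph{wastes} if fewer than two agents move. In that case one of its incoming links holds at most one agent just before the tick, and at most two just after it.

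A \emph{timing} specifies the tick times $t_1<t_2<\cdots$ of every switch, and these tend to infinity. It has \emph{drift} $\eps$ if $1\le t_{i+1}-t_i\le1+\eps$ for every switch and all $i\ge0$, where $t_0=0$. Drift $0$ is the synchronous model of~\cite{AEM}. We write $\eps=\infty$ when all timings are allowed. A switch has \emph{speed} $\mu$ if $t_i=i/\mu$.

\medskip\noindent{\bf Problem Statement:}
An algorithm knows the network, $\eps$, the current time and the past, and chooses the green slots. Determine the least $\lambda$ for which some algorithm ensures, under every timing with drift $\eps$, that all queues have length at most $\lambda$ from some time on. We denote this value by $\phi_\eps$. Similarly, $\bar\phi_\eps\le\phi_\eps$ is the infimum of the bounds that can be guaranteed on $\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\max_e w_e(t)\,dt$.

\medskip
Each of our lower bounds uses one fixed timing and holds for every \emph{schedule}, that is, every sequence of green assignments. So neither randomness nor knowledge of the future helps. Each of our algorithms gives green to every link infinitely often, so the agents keep circulating. Throughout, $\eps_0>0$ is a sufficiently small absolute constant, and all hidden constants are absolute.

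\section{Related Work}\label{sec:related}

The model, the conflict cycles and their invariance in saturated networks are due to \emph{Aliasgari}, \emph{Englert} and \emph{Morales-Ponce}~\cite{AEM}, which is the closest work to ours. Invariants of this kind are classical for marked graphs~\cite{CHEP}. Our shifts are retimings in the sense of \emph{Leiserson} and \emph{Saxe}~\cite{LS}, who also compute them from shortest paths. The constraints that define $\psi$ say that the free space forms a fractional feedback arc set; see \emph{Seymour}~\cite{Sey}.

\emph{Kortsarz} and \emph{Peleg}~\cite{KP} use traffic lights on grids to minimize delivery time. Max-pressure policies~\cite{TE,Var} stabilize open networks. \emph{Gehrke}, \emph{Plaxton} and \emph{Rajaraman}~\cite{GPR} balance tokens on one asynchronous ring, where a node is free to keep its tokens. In closed queueing networks with unequal servers, customers accumulate at the bottleneck~\cite{GN}. \emph{Kumar} and \emph{Seidman}~\cite{KS} showed that a schedule can lose capacity by starving its own servers. Our algorithms cause such starvation on purpose.

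Bittide systems~\cite{LCIS} and gradient clock synchronization~\cite{LLW,PALS} keep buffers or clock differences small by adjusting clock rates. Our switches cannot adjust the rate at which they release agents. We use~\cite{LLW,PALS} only in Section~\ref{sec:local}, to agree on a position in the timetable.

\section{Traffic Network Flows}\label{sec:flows}

In this section, we describe how crossings change the deployment, and we define the three quantities that give the optimum.

\begin{definition}\emph{(Conflict Graph)}
The conflict graph $D$ is obtained from $G$ by reversing every vertical link. We call its links \emph{arcs}. A \emph{conflict path} or \emph{conflict cycle} is a simple directed path or cycle of $D$.
\end{definition}

The closed conflict paths of~\cite{AEM} are the closed walks of $D$, up to reversal. Every node of $D$ has two incoming and two outgoing arcs, and every conflict cycle has at least two arcs.

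A node where a conflict path or cycle turns from horizontal to vertical is an \emph{exit}. The two arcs used there are the incoming links of that node in $G$. A node where it turns from vertical to horizontal is an \emph{entry}. The two arcs used there are the outgoing links. A conflict cycle has equally many exits and entries.

Fix a time interval. Let $Y_v$ be the number of agents that cross $v$ horizontally in it, and $T_v$ the number that cross $v$ in total. The queue on an arc $e=(u,v)$ of $D$ changes by
\begin{equation}\label{eq:arc}
Y_u-Y_v\quad\text{if $e$ is horizontal,}\qquad\quad Y_u-Y_v+T_v-T_u\quad\text{if $e$ is vertical.}
\end{equation}
Hence, for a conflict cycle $C$, the total $w(C)$ changes by
\begin{equation}\label{eq:cycle}
\sum_{v\text{ entry}}T_v-\sum_{v\text{ exit}}T_v .
\end{equation}
A \emph{shift} is a function $x:V\to\mathbb Z$. It turns $w$ into $w^x$, where $w^x_e=w_e+x_u-x_v$ for each arc $e=(u,v)$.

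\begin{definition}\emph{(The Three Bounds)}
For a nonempty set $\mathcal S$ of rings, let $V(\mathcal S)$ be the set of their nodes and $N(\mathcal S)$ the number of their agents. Put
\[
\kappa=\max_R\left\lceil\frac{N_R}{|R|}\right\rceil,\qquad\qquad \chi=\max_{\mathcal S}\frac{N(\mathcal S)}{|V(\mathcal S)|}.
\]
Let $\psi$ be the least $\lambda$ for which there is a real vector $w\in[0,\lambda]^E$ such that $w(R)=N_R$ for every ring $R$, and
\[
w(C)\le\lambda\,(|C|-1)\qquad\text{for every conflict cycle }C.
\]
\end{definition}

The last condition says that every cycle of $D$ has length at least $\lambda$ under the nonnegative arc lengths $\lambda-w_e$. A shortest cycle computation checks this, so $\psi$ can be computed in polynomial time by linear programming. Since each node lies on two rings, we also have
\begin{equation}\label{eq:rings}
|\mathcal S|\le 2|V(\mathcal S)|/m .
\end{equation}

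\begin{lemma}\label{lem:torus}
The alternating torus with load $k$ has $\psi=4k/3$.
\end{lemma}

\begin{proof}
The torus is simple and bipartite, so every conflict cycle has at least four arcs. Thus $w\equiv k$ is feasible for $\lambda=4k/3$.

Conversely, the two horizontal sides of a unit square run in the same rotational sense, and so do its two vertical sides. The square is a conflict cycle exactly when these two senses differ. Moving to an adjacent square flips exactly one of them. Hence the conflict squares form a checkerboard and partition $E$ into $n/2$ cycles of length four. Adding their constraints gives $2nk\le3\lambda n/2$.
\end{proof}

\begin{lemma}\label{lem:dummy}
Fix a timing and a schedule. Adding agents to the initial deployment does not shorten any queue at any time.
\end{lemma}

\begin{proof}
Both $\min(g,w)$ and $w-\min(g,w)$ are nondecreasing in $w$. The lemma follows by induction over the tick times.
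\end{proof}

An algorithm may therefore simulate a network with additional \emph{dummy} agents and use the green slots of the simulation. Upper bounds on the simulated queues hold for the real ones.

\section{Lower Bounds}\label{sec:lower}

In this section, we first prove the bounds in terms of $\psi$ and $\chi$. Next, we prove two bounds that grow with the drift.

The starting point is that a conflict cycle with fast exits loses agents until an exit wastes. An exit can waste only when a link of that same cycle is nearly empty.

\begin{lemma}\label{lem:drain}
Let every switch $v$ have a constant speed $\mu_v$, and let $C$ be a conflict cycle with
\[
\gamma:=\sum_{v\text{ exit}}\mu_v-\sum_{v\text{ entry}}\mu_v>0 .
\]
If all queues are at most $\lambda$ from some time on, then $w(C)\le(\lambda+6)(|C|-1)$ from some time on.
\end{lemma}

\begin{proof}
In an interval of length $\tau$, the number of ticks of $v$ is within $1$ of $\mu_v\tau$. If no exit of $C$ wastes in the interval, then by~\eqref{eq:cycle} the total $w(C)$ grows by at most $2|C|-2\gamma\tau$. Since $w(C)\ge0$, exits waste at arbitrarily late times.

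At such a time, one link of $C$ holds at most two agents, so $w(C)\le\lambda(|C|-1)+2$. Until the next such time, $w(C)$ exceeds this bound by at most $2|C|$. Finally, $2|C|+2\le6(|C|-1)$.
\end{proof}

\begin{theorem}\label{thm:lowpsi}
For every network and every $\eps>0$, we have $\phi_\eps\ge\frac{m-1}{m+1}(\psi-6)$.
\end{theorem}

\begin{proof}
Number the links of each ring $R$ from $1$ to $|R|$ in the direction of travel, and let $\nu_e$ be the number of $e$. Call a link \emph{first} if $\nu_e=1$. Give $v$ the speed
\[
\mu_v=\frac1{1+\eps}+\zeta\,(\nu_{a_v}+\nu_{b_v}),
\]
where $\zeta>0$ is so small that all speeds are at most $1$. This timing has drift $\eps$.

Let $C$ be a conflict cycle without first links. Then $\sum_{e\in C}(\nu_e-\nu_{\pre(e)})=|C|$. Charge the term $\nu_e$ to the head of $e$ in $G$, and the term $-\nu_{\pre(e)}$ to its tail. The charges cancel at nodes where $C$ goes straight. They add up to $\nu_{a_v}+\nu_{b_v}$ at an exit $v$, and to $-(\nu_{a_v}+\nu_{b_v})$ at an entry $v$. Since exits and entries are equally many, $\gamma=\zeta|C|>0$.

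Suppose that a schedule eventually keeps all queues at most $\lambda$. By Lemma~\ref{lem:drain}, at some late time the deployment $w\le\lambda$ satisfies $w(C)\le(\lambda+6)(|C|-1)$ for all conflict cycles without first links. Define $w'$ by emptying the first link of each ring and spreading its agents equally over the other links of that ring. Then $w'_e\le w_e+\lambda/(m-1)$ for all $e$.

If $C$ contains a first link, then $w'(C)\le\frac{m}{m-1}\lambda(|C|-1)$. Otherwise, since $|C|\le2(|C|-1)$,
\[
w'(C)\le\Big(\lambda+6+\frac{2\lambda}{m-1}\Big)(|C|-1).
\]
Thus $w'$ shows that $\psi\le\frac{m+1}{m-1}\lambda+6$. The theorem follows.
\end{proof}

\begin{theorem}\label{thm:lowchi}
For every network, $\phi_\infty\ge\frac m{m+2}\chi$. For an $m\times m$ torus with $m$ even and load $k$, $\phi_\infty\ge2k$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ attain $\chi$, and let $Z$ be a set of at most $|\mathcal S|$ nodes that meets every ring of $\mathcal S$. The timing repeats the following phase. First every node of $Z$ ticks once. Then come $nN(\mathcal S)+1$ sweeps, in each of which every node outside $Z$ ticks once.

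While $Z$ is silent, an agent of $\mathcal S$ moves fewer than $n$ times. So in some sweep no agent of $\mathcal S$ moves. During that sweep, no node outside $Z$ has two nonempty incoming links that belong to $\mathcal S$. The agents of $\mathcal S$ therefore occupy at most $|V(\mathcal S)|+|Z|$ links. By~\eqref{eq:rings}, this is at most $(1+2/m)|V(\mathcal S)|$. This happens in every phase, which proves the first claim.

On the torus, let $\mathcal S$ consist of all rings and let $Z$ be a diagonal. In every phase, at most $m^2+m$ links are occupied at some time. If all queues were shorter than $2k$, each of the $2m$ rings would occupy at least $m/2+1$ links, which is $m^2+2m$ in total.
\end{proof}

For the rest of this section the network has load $k$. Put $\Delta(t)=\sum_e|w_e(t)-k|$. Since the average queue length is $k$,
\begin{equation}\label{eq:delta}
\Delta(t)\le4n\big(\max_e w_e(t)-k\big).
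\end{equation}
We show that, for suitable speeds, the deployment stays nearly even only if many nodes waste. We use the following fact~\cite{Dud,Sau}. If $f$ ranges over a real vector space of dimension $d$ of functions on $n$ points, then there are at most $\sum_{i\le d}\binom ni$ different sets $\{f>0\}$.

\begin{lemma}\label{lem:many}
Let $m\ge100$ and $0<\eps\le1$. There are speeds in $\{1,1/(1+\eps)\}$ with the following property. For every schedule and every interval $(t,t+P]$ with $\eps P\ge8$, either at least $n/8$ nodes waste in the interval, or
\[
\Delta(t)+\Delta(t+P)\ge n\eps P/6400 .
\]
\end{lemma}

\begin{proof}
Cut the rings into segments of between $100$ and $199$ consecutive links, and let $\sigma(e)$ be the segment of $e$. As $\alpha$ ranges over the real functions on segments, the functions $f(v)=\alpha_{\sigma(a_v)}+\alpha_{\sigma(b_v)}$ form a vector space. It contains the constants and has dimension at most $n/50$. So it has at most $2^{0.15n}$ sets $\{f>0\}$. For each of them, at most $2^{0.82n}$ subsets of $V$ differ from it in at most $n/4$ nodes. Hence some set $V_{\rm fast}$ differs from every set $\{f>0\}$ in more than $n/4$ nodes. Give speed $1$ to its nodes, and speed $1/(1+\eps)$ to the others.

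Let $z_e$ be the number of agents that leave $e$ during $(t,t+P]$. Let $\alpha_\sigma$ be the value of $z$ on the initial link of $\sigma$. Since $z_{\pre(e)}-z_e=w_e(t+P)-w_e(t)$,
\begin{equation}\label{eq:seg}
\sum_e|z_e-\alpha_{\sigma(e)}|\le200\,\big(\Delta(t)+\Delta(t+P)\big).
\end{equation}
Put $\theta=P+P/(1+\eps)$. If $v$ does not waste, then $z_{a_v}+z_{b_v}$ is within $2$ of $2\mu_vP$. It is therefore at distance at least $\eps P/2-2\ge\eps P/4$ from $\theta$, and it exceeds $\theta$ exactly when $v\in V_{\rm fast}$.

On the other hand, $\{v:\alpha_{\sigma(a_v)}+\alpha_{\sigma(b_v)}>\theta\}$ differs from $V_{\rm fast}$ in more than $n/4$ nodes. If fewer than $n/8$ nodes waste, then at least $n/8$ of these nodes do not waste. Each of them contributes at least $\eps P/4$ to the left side of~\eqref{eq:seg}. The lemma follows.
\end{proof}

\begin{theorem}\label{thm:lowsqrt}
For every network with $m\ge100$ and load $k\ge16/\sqrt\eps$, where $0<\eps\le1$, we have $\bar\phi_\eps\ge k(1+\Omega(\sqrt\eps))$.
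\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:many} with $P=k/\sqrt\eps$. After a node wastes, one of its incoming links holds at most $2+2(k/8+1)\le k/2$ agents for $k/8$ time units. So if $n/8$ nodes waste in $(t,t+P]$, then $\int_t^{t+2P}\Delta\ge nk^2/128$. In both cases of the lemma,
\[
\Delta(t)+\Delta(t+P)+\frac1P\int_t^{t+2P}\Delta\ \ge\ \frac{nk\sqrt\eps}{6400}.
\]
The integral of the left side over $t\in[0,\tau]$ is at most $4\int_0^{\tau+2P}\Delta$. Thus the time average of $\Delta$ is $\Omega(nk\sqrt\eps)$, and~\eqref{eq:delta} gives the theorem.
\end{proof}

Some networks are much worse. For an odd prime $p$, let $G_p$ have node set $SL_2(\mathbb F_p)$. Its horizontal links multiply on the right by $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, and its vertical links by $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$. All rings have length $p$. The underlying undirected graphs have girth $\Omega(\log p)$~\cite{Mar}, and their edge expansion is bounded away from zero~\cite{BG}.

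In $D$, equally many arcs enter and leave each node set. So there is an absolute constant $\eta\in(0,1]$ such that at least $\eta|U|$ arcs leave, and at least $\eta|U|$ arcs enter, every set $U$ with $|U|\le3n/4$. The next proof uses two standard tools for expanders: pruning around a set of bad nodes~\cite{Upf} and concentration~\cite{AM}.

\begin{theorem}\label{thm:lowlog}
Let $p$ be sufficiently large, $0<\eps\le\eps_0$ and $k\ge16/\sqrt\eps$. Then $G_p$ with load $k$ satisfies
\[
\psi\le k\big(1+O(1/\log p)\big)\qquad\text{and}\qquad\phi_\eps\ge k\big(1+\Omega(1/\log(1/\eps))\big).
\]
\end{theorem}

\begin{proof}
The first bound follows from the girth by taking $w\equiv k$.

For the second, let $J=C_0\log(1/\eps)$ and $\delta=k/J$, where $C_0$ is a large constant. The hidden constants below do not depend on $C_0$. For small $\eps_0$ we have $\delta\ge1$ and $k\ge100$. Use the speeds of Lemma~\ref{lem:many}. Suppose that a schedule keeps all queues at most $\lambda=k+\delta$ from some time on, and call this time $0$. The \emph{deficits} $d_e(t)=\lambda-w_e(t)$ are then nonnegative and sum to $2n\delta$.

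Let $P=10^5\delta/\eps$. By Lemma~\ref{lem:many} and~\eqref{eq:delta}, at least $n/8$ nodes waste in $(0,P]$. Put $\rho=\eta/100$, and let $\tau<P$ be a time just before the first moment by which $\rho n$ nodes have wasted. Then there is a set $V_0$ of $\lceil\rho n\rceil$ nodes with two properties:
\begin{itemize}
\item $V_0$ contains every node that wastes in $(0,\tau]$;
\item every $v\in V_0$ has an incoming link $e_v$ that holds at most one agent at some time in $[0,\tau]$.
\end{itemize}
In any subinterval of $(0,\tau]$ of length $\tau'$, every node $v$ satisfies
\begin{equation}\label{eq:T}
T_v\le2\tau'+2,\qquad\text{and}\qquad T_v\ge2\tau'-O(\delta)\ \text{ if $v$ does not waste in it.}
\end{equation}
We will show that many of the links $e_v$ still have a large deficit nearby at time $\tau$, which is more than the total deficit allows.

\smallskip\emph{Step 1: many nodes advance together.}
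Let $B$ consist of $V_0$ and the ends of all links with $d_e(0)>\delta/\rho$. Then $|B|\le6\rho n$. Let $Y_v(t)$ count the horizontal crossings of $v$ in $(0,t]$, and let $y(t)$ be the lower median of these counts. By~\eqref{eq:arc} and~\eqref{eq:T}, there is $\Lambda=\Theta(\delta)$ such that
\begin{equation}\label{eq:lip}
Y_u(t)-Y_v(t)\le\Lambda\qquad\text{for all $t\le\tau$ and all arcs $(u,v)$ with $u,v\notin B$.}
\end{equation}

Choose a largest set $U\subseteq V\setminus B$ such that $|U|\le3n/4$ and at most $\eta|U|/2$ arcs go from $U$ to $V\setminus(U\cup B)$. At most $2|B|$ arcs end in $B$, so $|U|\le4|B|/\eta\le0.24n$. Put $V^+=V\setminus(U\cup B)$. By the choice of $U$, every $U'\subseteq V^+$ with $|U'|\le n/2$ sends at least $\eta|U'|/2$ arcs to $V^+\setminus U'$. These arcs reach at least $\eta|U'|/4$ nodes.

Fix $t$, and let $U_i=\{v\in V^+:Y_v(t)>y(t)+i\Lambda\}$ for $i\ge0$. These sets have size at most $n/2$, so~\eqref{eq:lip} gives $|U_i|\ge(1+\eta/4)|U_{i+1}|$. Thus at most $ne^{-\Omega(J)}$ nodes of $V^+$ have $Y_v(t)>y(t)+k/100$. Reversing the arcs gives a set $V^-$, which also omits $B$ and at most $0.24n$ other nodes, in which at most $ne^{-\Omega(J)}$ nodes have $Y_v(t)<y(t)-k/100$.

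Apply these bounds at the $O(1/\eps)$ multiples of $k/100$ in $[0,\tau]$. For large $C_0$, at most $\rho n$ nodes are exceptional at any of these times. In time $k/100$, both $Y_v$ and $y$ grow by between $0$ and $k/50+2$. Call a node \emph{steady} if it is outside $B$ and $|Y_v(t)-y(t)|\le k/20$ for all $t\le\tau$. At most $7\rho n+0.48n\le3n/4$ nodes are not steady.

\smallskip\emph{Step 2: many links $e_v$ lie between steady nodes.}
Let $A_i$ be the set of nodes from which no steady node can be reached along at most $i$ arcs. Then $A_i$ contains $A_{i+1}$ and its out-neighbors, so $|A_i|\ge(1+\eta/2)|A_{i+1}|$. Hence $|A_h|\le\rho n/8$ for an absolute constant $h$. The same holds with the arcs reversed.

Therefore all but $\rho n/2$ arcs lie on a walk of at most $2h+1$ arcs whose two ends are steady. For large $p$, the girth makes each such walk a conflict path. In particular, at least $\rho n/2$ of the links $e_v$ lie on such a path.

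\smallskip\emph{Step 3: such a path keeps its deficit.}
Let $Q$ be one of these paths. There is a time $t_1\le\tau$ at which a link of $Q$ holds at most two agents, and such that no exit of $Q$ wastes in $(t_1,\tau]$. Indeed, take the last time in $(0,\tau]$ at which an exit wastes, or, if there is none, a time at which $e_v$ holds at most one agent.

Sum~\eqref{eq:arc} along $Q$ for the interval $(t_1,\tau]$. The terms $Y$ telescope to the two steady ends and contribute at most $4k/20$. A maximal vertical stretch of $Q$ from $u$ to $u'$ contributes $T_{u'}-T_u$. Its first node $u$ is an exit or is steady, so it does not waste, and the contribution is at most $O(\delta)$ by~\eqref{eq:T}. Hence the total deficit of $Q$ at time $\tau$ is at least
\[
\lambda-2-k/5-O(\delta)\ge k/2 .
\]
Some link of $Q$ thus has $d_e(\tau)\ge k/(4h+2)$. There are only $O(n/J)$ such links, and each is within distance $2h$ of $O(1)$ links. So $\rho n/2=O(n/J)$, which is false for large $C_0$. The theorem follows.
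\end{proof}

\section{Minimizing the Longest Queue Length}\label{sec:upper}

In this section, we give algorithms that match the lower bounds. For synchronous and drifting clocks, the switches follow a timetable. They never fall behind it, and they use nearly empty links to get rid of any advance.

A \emph{timetable} consists of an integer vector $\bar w$, called the \emph{base}, and shifts $x(0)=0,x(1),x(2),\dots$ with $|x_v(r+1)-x_v(r)|\le1$. Round $r$ leads from $x(r)$ to $x(r+1)$. The planned numbers of departures before round $r$ are
\[
F_{a_v}(r)=r+x_v(r),\qquad F_{b_v}(r)=r-x_v(r).
\]
The planned queue length is $\pi_e(r)=\bar w^{x(r)}_e=\bar w_e+F_{\pre(e)}(r)-F_e(r)$.

Each switch keeps a round counter $c_v$, which starts at $0$. At a tick, the counter either advances by one or stays. In the second case the tick is \emph{spare}. Each link has an \emph{odometer} $X_e$, which starts at a nonnegative integer of our choice and increases by one for each agent that leaves $e$.

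For a link $e$ entering $v$, its \emph{lead} is $\ell_e=X_e-F_e(c_v)$. At a tick of $v$, let $f_e$ be the increase of $F_e(c_v)$. The switch \emph{meters} $e$ if it gives $\max(0,f_e-\ell_e)$ slots to $e$ and the remaining slots to its other link. Here $\ell_e$ is the lead before the tick.

\begin{lemma}\label{lem:lead}
Suppose that both links entering $v$ satisfy $\ell_e\ge0$ and $w_e\ge f_e-\ell_e$ before a tick, and that $v$ meters one of them. Then both leads remain nonnegative, and the lead of the metered link becomes $\max(0,\ell_e-f_e)$. The sum of the two leads grows by at most $2$ if the tick is spare, and does not grow otherwise.
\end{lemma}

\begin{proof}
We have $f_{a_v}+f_{b_v}\le2$, so each link $e$ gets at least $f_e-\ell_e$ slots, and it has that many agents. This gives the first two claims. At most two agents cross $v$, and $f_{a_v}+f_{b_v}=2$ unless the tick is spare. This gives the last claim.
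\end{proof}

\begin{theorem}\label{thm:sync}
For every network and every initial deployment, $\phi_0=\kappa$. In particular, with load $k$, synchronous switches can reach and keep the deployment with exactly $k$ agents on every link.
\end{theorem}

\begin{proof}
The pigeonhole principle gives $\phi_0\ge\kappa$. For the converse, add dummies until the load is $\kappa$. Use the base $\bar w\equiv\kappa$ and advance the counters at every tick. Since $w-\kappa$ sums to zero on each ring, we can choose nonnegative initial odometers with $w_e=\kappa+X_{\pre(e)}-X_e$. Then $w_e=\pi_e+\ell_{\pre(e)}-\ell_e$ at all times.

Our shifts are nonzero on at most one node $v$ at a time, with $0\le x_v\le\kappa-1$. So all planned queues are at least $1$. We have $f_e=2$ only for $e=a_v$ when $x_v$ rises, and for $e=b_v$ when $x_v$ falls. In both cases $\pi_e\ge2$. Thus $w_e\ge f_e-\ell_e$ as long as all leads are nonnegative, and Lemma~\ref{lem:lead} applies at every tick.

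Every switch meters its horizontal link, except as stated below. First keep $x=0$ until all horizontal leads are zero. Next, treat the nodes $v$ one at a time:
\begin{enumerate}
\item Raise $x_v$ to $\kappa-1$. Now $a_v$ holds exactly one agent.
\item While $\ell_{b_v}>0$, keep $x$ fixed and let $v$ meter $b_v$. Both slots go to $a_v$, but only one agent crosses. So all horizontal leads stay zero, and $\ell_{b_v}$ drops by one.
\item Lower $x_v$ to $0$.
\end{enumerate}
Both leads at $v$ are now zero, and their sum cannot grow again. After the last node we have $w\equiv\kappa$. Giving one slot to every link preserves this deployment.
\end{proof}

The gain over saturated schedules can be large. On the alternating torus with load $k\ge3$, take $m/2$ conflict squares along a diagonal that together contain one link of each ring. Put two agents on every other link, and the rest on these squares. The conflict cycle bound of~\cite{AEM} is then $(k-2)m+2$, whereas $\phi_0=k$.

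Under drift, leads keep coming back, so every switch needs a nearly empty link again and again. We also have to limit the other queues while this happens.

\begin{definition}\emph{(Plan)}
A plan of height $\lambda\in\mathbb N$ has an integer base $\bar w$ with $0\le\bar w\le\lambda$ and $\bar w(R)\ge N_R$ for all rings, and $q$ \emph{stages} $(S,x)$ whose node sets $S$ cover $V$. In each stage:
\begin{enumerate}
\item $x$ is a shift with values in $\{0,\dots,\lambda\}$, and $0\le\bar w^x\le\lambda$;
\item for every $v\in S$, we have $\bar w^x_{a_v}=0$, and the tail of $a_v$ is not in $S$.
\end{enumerate}
\end{definition}

For an integer $s\ge1$, we call the counters \emph{$(s,\beta)$-regular} if two conditions hold. Neighboring counters always differ by at most $s$. Moreover, for every $P$, a switch has at most $\beta P+1$ spare ticks while its counter takes any $P$ consecutive values.

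A centralized algorithm obtains $(1,\eps)$-regular counters by setting $c_v=\lceil t/(1+\eps)\rceil$ at a tick at time $t$. Indeed, every interval $((j-1)(1+\eps),j(1+\eps)]$ contains a tick of $v$, and $P$ consecutive intervals contain at most $(1+\eps)P+1$ ticks.

We now turn a plan into a timetable with period $P$. Assume that $\beta q\le1/4$ and $P\ge50q(\lambda+s)$. Put
\[
K=4s+2,\qquad \Gamma=K+2+s,\qquad W=\lceil2\beta P\rceil+K+5 .
\]
A period runs through the stages in order. A stage $(S,x)$ consists of:
\begin{itemize}
\item $\lambda$ rounds that pass through the shifts $\min(x,j)$ for $j=0,\dots,\lambda$;
\item $\Gamma$ \emph{guard} rounds and then $W$ \emph{window} rounds, in which the shift stays at $x$;
\item $\lambda$ rounds that return to the shift $0$ in the reverse way.
\end{itemize}
The stages take at most $q(2\lambda+21s+2\beta P)\le P$ rounds. The shift is $0$ for the rest of the period. During a stage, $\pi_e$ lies between $\bar w_e$ and $\bar w^x_e$, so $0\le \pi_e\le\lambda$ always.

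Add dummies until each ring $R$ has $\bar w(R)+(2s+2)|R|$ agents. Choose nonnegative initial odometers such that
\begin{equation}\label{eq:odo}
w_e=\bar w_e+2s+2+X_{\pre(e)}-X_e .
\end{equation}
This identity then holds at all times. The switches run Algorithm~\ref{alg:meter}.

\begin{algorithm}[ht!]
\caption{Metering (switch $v$, at each tick)}\label{alg:meter}
\eIf{$c_v$, before the tick, is a window round of a stage with $v\in S$, {\bf and} $\ell_{a_v}\le K$}
{meter $b_v$\;}
{meter $a_v$\;}
\end{algorithm}

\begin{lemma}\label{lem:track}
Let the counters be $(s,\beta)$-regular, with $\beta q\le1/4$ and $P\ge50q(\lambda+s)$. From any initial deployment, Algorithm~\ref{alg:meter} eventually keeps
\[
w_e\le \pi_e(c_v)+2\beta P+8s+8
\]
for every node $v$ and every link $e$ entering $v$. In particular, for $P=50q(\lambda+s)$ the longest queue is eventually at most $\lambda+O(\beta q\lambda+s)$.
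\end{lemma}

\begin{proof}
Let $e$ go from $u$ to $v$ in $G$. Since $|F_{\pre(e)}(c_u)-F_{\pre(e)}(c_v)|\le2s$, identity~\eqref{eq:odo} gives
\begin{equation}\label{eq:sandwich}
2\ \le\ w_e-\big(\pi_e(c_v)+\ell_{\pre(e)}-\ell_e\big)\ \le\ K .
\end{equation}
If all leads are nonnegative, then $w_e\ge2-\ell_e\ge f_e-\ell_e$. By induction, Lemma~\ref{lem:lead} applies at every tick.

Consider the horizontal leads first. The lead $\ell_{a_v}$ can grow only from a value at most $K$, and hence only to a value at most $K+2$. While positive, it drops by one in every guard round. So from some time on all horizontal leads are at most $K+2$. We consider only stages that every switch begins after that time.

Let $v\in S$ for such a stage, and let $u\notin S$ be the tail of $a_v$. While $c_v$ is in the window, $u$ has completed at least $\Gamma-s=K+2$ guard rounds of this stage. It has not reached the window of the next stage, because $\Gamma\ge s$. Therefore $\ell_{a_u}=0$. Since $\pi_{a_v}(c_v)=0$ and $w_{a_v}\ge0$, inequality~\eqref{eq:sandwich} gives $\ell_{a_v}\le K$. Thus $v$ meters $b_v$ throughout the window. This reduces $\ell_{b_v}$ by $W$, or to zero.

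Fix one stage containing $v$. Let $L_j$ be the sum of the two leads at $v$ at the end of its window in period $j$. During the next $P$ rounds this sum is at most $L_j+2\beta P+2$, as only spare ticks increase it. Hence
\[
L_{j+1}\le K+2+\max(0,\,L_j+2\beta P+2-W)\le\max(K+2,\,L_j-1).
\]
Eventually $L_j\le K+2$ for every node, and from then on every lead is at most $K+4+2\beta P$. By~\eqref{eq:sandwich}, $w_e\le \pi_e(c_v)+2K+4+2\beta P$. The lemma follows.
\end{proof}

Next, we construct plans. The cycle constraints are what is needed to empty a link without exceeding $\lambda$ elsewhere. The difficulty is that the shift could make another queue negative. We avoid this by filling the base as far as the constraints allow.

\begin{lemma}\label{lem:plan}
Let $\lambda\ge\delta\ge1$ be integers. Let $w$ be an integer vector with $0\le w\le\lambda-\delta$, with $w(R)\ge N_R$ for all rings, and with $w(C)\le\lambda(|C|-1)$ for all conflict cycles. Then there is a plan of height $\lambda$ with at most $2^{\lceil\lambda/\delta\rceil+2}$ stages, whose base satisfies $w\le\bar w\le\lambda-\delta$.
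\end{lemma}

\begin{proof}
Let $\bar w\ge w$ be a maximal integer vector that satisfies the same constraints. Give the arc $e$ the length $d_e=\lambda-\bar w_e\ge\delta$, and let $\mathrm{dist}$ be the resulting distance in $D$. Every conflict cycle has length at least $\lambda$. By maximality, every arc $e$ has $\bar w_e=\lambda-\delta$ or lies on a conflict cycle of length exactly $\lambda$.

For a node $v$, define the shift
\[
x^v_u=\max\big(0,\ \bar w_{a_v}-\mathrm{dist}(v,u)\big).
\]
We claim that every arc $e=(u,u')$ satisfies
\begin{equation}\label{eq:twosided}
-\bar w_e\le x^v_u-x^v_{u'}\le d_e .
\end{equation}
The upper bound is the triangle inequality. For the lower bound, two cases can occur.
\begin{itemize}
\item If $\bar w_e=\lambda-\delta$, then $x^v_{u'}\le\bar w_{a_v}\le\bar w_e$.
\item If $e$ lies on a cycle of length $\lambda$, then $\mathrm{dist}(u',u)\le\lambda-d_e=\bar w_e$. The triangle inequality gives $x^v_{u'}-x^v_u\le\bar w_e$.
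\end{itemize}
Moreover, if $a_v=(u,v)$, then $\mathrm{dist}(v,u)\ge\lambda-d_{a_v}=\bar w_{a_v}$. So $x^v_u=0$, while $x^v_v=\bar w_{a_v}$.

Put $h=\lceil\lambda/\delta\rceil$. Color the nodes greedily so that no conflict path of at most $h$ arcs joins two nodes of the same color. This takes at most $2^{h+2}$ colors. For each color class $S$, take the stage $(S,x)$ with $x=\max_{v\in S}x^v$. A pointwise maximum preserves~\eqref{eq:twosided}, so $0\le\bar w^x\le\lambda$.

Let $v\in S$ and $a_v=(u,v)$. Then $u\notin S$. If $x^{v'}_u>0$ for another $v'\in S$, then $u$ is reached from $v'$ along fewer than $h$ arcs, and $v$ along at most $h$ arcs. This contradicts the coloring. Hence $x_u=0$ and $x_v\ge\bar w_{a_v}$, which forces $\bar w^x_{a_v}=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every network, every initial deployment and every $0<\eps\le\eps_0$,
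\[
\frac{m-1}{m+1}\,(\psi-6)\ \le\ \phi_\eps\ \le\ \Big(1+O\Big(\frac1{\log(1/\eps)}\Big)\Big)\psi+O(1).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lowpsi}. For the upper bound, put
\[
j=\big\lfloor\tfrac12\log_2(1/\eps)\big\rfloor,\qquad\delta=\lceil\psi/j\rceil+2,\qquad\lambda=\lceil\psi\rceil+\delta .
\]
Let $w$ be an optimal solution of the program for $\psi$ with every entry rounded up. Then $w\le\lambda-\delta$, and
\[
w(C)\le\psi(|C|-1)+|C|\le(\psi+2)(|C|-1)\le\lambda(|C|-1).
\]
Since $\lambda/\delta\le j+1$, Lemma~\ref{lem:plan} gives a plan with $q\le2^{j+3}\le8/\sqrt\eps$ stages. Apply Lemma~\ref{lem:track} with $s=1$ and $\beta=\eps$. The longest queue is eventually at most $\lambda+O(\sqrt\eps\,\lambda+1)$, and $\lambda\le(1+1/j)\psi+4$. The theorem follows.
\end{proof}

For unrestricted clocks we let each switch hold back at most one of its rings. One spare place keeps each ring moving, as in bubble flow control~\cite{CBGV}.

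\begin{theorem}\label{thm:async}
For every network and every initial deployment,
\[
\frac m{m+2}\,\chi\ \le\ \phi_\infty\ \le\ \frac m{m-2}\,\chi+2 .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lowchi}. Let $\lambda=\lceil\chi m/(m-2)\rceil$. By~\eqref{eq:rings}, every set $\mathcal S$ of rings satisfies
\[
\sum_{R\in\mathcal S}\lceil N_R/\lambda\rceil\le N(\mathcal S)/\lambda+|\mathcal S|\le|V(\mathcal S)| .
\]
By Hall's theorem we can choose $\lceil N_R/\lambda\rceil$ nodes on each ring $R$, called its \emph{gates}, so that no node is chosen twice. The gates cut each nonempty ring into \emph{blocks}, which hold at most $\lambda$ agents on average.

If the block after a gate holds more than $\lambda$ agents, the gate gives both slots to the other ring. In all other cases, a switch gives one slot to each link. Once a block holds at most $\lambda+1$ agents, it never exceeds this number again.

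We claim that every gate passes infinitely many agents of its ring. Otherwise the next gate also passes finitely many, and so on around the ring. The contents of the blocks then become constant. Inside a block every tick gives the ring a slot, so all its agents reach the last links of their blocks. Some block with at most $\lambda$ agents follows a nonempty block: if there are empty blocks, one of them does, and otherwise any block of at most average size does. The gate between the two passes an agent at its next tick, a contradiction.

So every block receives an agent at some time, and holds at most $\lambda+1$ agents from then on. The theorem follows.
\end{proof}

\begin{corollary}\label{cor:torus}
For the alternating torus with load $k$ and $0<\eps\le\eps_0$,
\[
\phi_0=k,\qquad \frac{m-1}{m+1}\Big(\frac{4k}3-6\Big)\le\phi_\eps\le\frac{4k}3+O(\eps k+1),\qquad 2k\le\phi_\infty\le2k+1 .
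\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:sync}. The lower bounds follow from Lemma~\ref{lem:torus} and Theorems~\ref{thm:lowpsi} and~\ref{thm:lowchi}. For the upper bound on $\phi_\eps$, apply Lemma~\ref{lem:plan} with $w\equiv k$, $\delta=\lceil k/3\rceil$ and $\lambda=k+\delta$. This gives at most $64$ stages, and Lemma~\ref{lem:track} applies.

For $\phi_\infty$, color the nodes as a checkerboard. Make the black nodes gates of the horizontal rings and the white nodes gates of the vertical rings. The proof of Theorem~\ref{thm:async} then works with $\lambda=2k$.
\end{proof}

\begin{theorem}\label{thm:rates}
Let $0<\eps\le\eps_0$, and let the load be $k\ge16/\sqrt\eps$.
\begin{enumerate}
\item In every network with $m\ge100$, we have $\bar\phi_\eps=k(1+\Theta(\sqrt\eps))$.
\item In a one-way torus with $m\ge\max(100,1/\sqrt\eps)$, we have $\phi_\eps=k(1+\Theta(\sqrt\eps))$.
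\item In $G_p$, for $p$ sufficiently large in terms of $\eps$, we have $\phi_\eps=k(1+\Theta(1/\log(1/\eps)))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorems~\ref{thm:lowsqrt} and~\ref{thm:lowlog}. The upper bound in part 3 follows from Theorem~\ref{thm:main} and the bound on $\psi$ in Theorem~\ref{thm:lowlog}.

For part 1, apply Lemma~\ref{lem:plan} with $w\equiv k$, $\delta=k$ and $\lambda=2k$. The plan has base $\bar w\equiv k$ and at most $16$ stages. Use the centralized counters and the period $P=\lceil800(2k+1)/\sqrt\eps\,\rceil$. By Lemma~\ref{lem:track}, the queues eventually exceed the planned ones by $O(k\sqrt\eps)$. The stages take $O(k)$ rounds of each period, and all counters are within one of each other. So all planned queues equal $k$, except during a fraction $O(\sqrt\eps)$ of the time, when they are at most $2k$.

For part 2, put $j=\lfloor1/\sqrt\eps\rfloor$ and $\delta=\lceil k/(j-1)\rceil$. Split the vertical rings into groups of between $j$ and $2j-1$ consecutive rings. Let $S_i$ consist of the nodes of the $i$-th ring of every group that has one. Along a horizontal ring, consecutive nodes of $S_i$ are at least $j$ links apart.

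For nonempty $S_i$, let $h_u$ be the number of horizontal links from the last node of $S_i$ at or before $u$ to $u$. Put $x_u=\max(0,k-\delta h_u)$. Since the torus is one-way, $x$ is constant on vertical rings. With base $\bar w\equiv k$, the vertical queues therefore remain $k$. The horizontal links entering $S_i$ become empty, and the others hold between $k$ and $k+\delta$ agents. This is a plan of height $k+\delta$ with fewer than $2j$ stages. Lemma~\ref{lem:track} gives $\phi_\eps\le k+\delta+O(\eps jk+1)=k+O(k\sqrt\eps)$.
\end{proof}

\section{Local Algorithm}\label{sec:local}

In this section, we show that the switches need no common clock once the timetable is known. In a \emph{local} algorithm, a switch acts only at its ticks. It reads the registers of its neighbors, as they were just before the tick, and updates its own. We assume that each switch is given its own part of the timetable and its initial odometers at time $0$. These are computed once, centrally, from the network and the initial deployment.

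Algorithm~\ref{alg:meter} uses only the counter and the odometers of $v$. By~\eqref{eq:odo}, the switch also obtains its simulated queues, dummies included, from the odometers of its neighbors. It remains to produce regular counters. We use the gradient clock synchronization theorem of Lenzen, Locher and Wattenhofer~\cite{LLW}, in the form given by Bund et al.~\cite[Corollary~1 and the appendix]{PALS}.

\begin{theorem}[\cite{LLW,PALS}]\label{thm:gcs}
Let the $n$ nodes of a connected graph have hardware clocks with rates in $[1,1+\eps]$, and logical clocks that start at $0$. Suppose that every node always has an estimate, with error $O(1)$, of the difference between each neighbor's logical clock and its own. There is a rule that decides from these estimates alone whether the logical clock runs at $1$ or at $1+4\eps$ times the hardware rate, such that neighboring logical clocks always differ by $O(\log n)$.
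\end{theorem}

\begin{theorem}\label{thm:local}
Let $0<\eps\le\eps_0$. After the central preprocessing above, a local algorithm attains the upper bounds on $\phi_\eps$ in Theorem~\ref{thm:main}, Corollary~\ref{cor:torus} and Theorem~\ref{thm:rates}, each with an additional term $O(\log n)$.
\end{theorem}

\begin{proof}
Treat each component separately. Define the hardware clock of $v$ to equal $(1+\eps)i$ at its $i$-th tick, and to be linear between ticks. Its rate lies in $[1,1+\eps]$.

At each tick, $v$ writes its logical clock $L_v$ into a register. It estimates the differences from the values last written by its neighbors, and keeps these estimates until its next tick. The initial estimates are zero. All values used are $O(1)$ time units old, so the error is $O(1)$.

The rule of Theorem~\ref{thm:gcs} then changes its decision only at ticks. Thus $L_v$ grows by exactly $1+\eps$ or $(1+\eps)(1+4\eps)$ from one tick to the next, and $v$ can compute it. At each tick, set
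\[
c_v=\left\lfloor\frac{L_v}{(1+\eps)(1+4\eps)}\right\rfloor .
\]
The counter advances by at most one per tick, and neighboring counters differ by $O(\log n)$. While $c_v$ takes $P$ consecutive values, $v$ ticks at most $(1+4\eps)P+1$ times, and $P$ of these ticks advance the counter. So the counters are $(O(\log n),4\eps)$-regular. Lemma~\ref{lem:track}, applied to the same plans, gives the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that the optimal longest queue length depends on the clocks through three different quantities. For synchronous switches it is exactly $\kappa$. For long rings and up to additive constants, it is close to $\psi$ under a small positive drift, and close to $\chi$ for unrestricted clocks. All three depend only on the network and on the number of agents in each ring. The reason for the difference is that a switch which cannot idle can slow down only by emptying a queue, and the agents of that queue must be stored elsewhere.

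We have not optimized the time needed to reach these bounds. We also do not know the exact value of $\phi_\eps$ for a fixed drift between the two extremes, or whether the central preprocessing and the term $O(\log n)$ in Theorem~\ref{thm:local} can be avoided. Agents that turn from one ring into another are not covered by our results.

\end{document}
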